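# The locality gap of the multi-insertion neighborhood for the metric Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the local optima of the *multi-insertion neighborhood*, the exponential neighborhood of Angel, Bampis and Pascual for the Vehicle Routing Problem (VRP). Distances are symmetric and satisfy the triangle inequality. For unit demands and vehicle capacity $C$, we show that the worst ratio between a local and a global optimum is $\Theta(\sqrt C)$. If the mobile customers are drawn as random strings of length about $\sqrt C$, then $O(\log C)$ steps lead from any solution to an expected ratio $O(\sqrt C)$. In contrast, every neighborhood whose moves modify a bounded number of tours has local optima of ratio $\Omega(C)$. For arbitrary integer demands, where exploring the neighborhood is $\mathcal{NP}$-hard, the ratio can be as large as $C$. If a mobile customer may also be served alone by a new tour, it is again $\Theta(\sqrt C)$, and moves reaching this guarantee can be found in polynomial time.

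**Keywords:** local search, exponential neighborhood, vehicle routing problem, locality gap, random sampling, discrepancy

## 1 Introduction

A local search algorithm is judged by the time it needs to find a better neighbor and by the cost of the solutions at which it stops. Exponential neighborhoods that can be searched in polynomial time are designed in the hope of doing well on both counts [AEOP02]. For routing problems, they have mostly been compared by their size or by the diameter of their neighborhood graph [DW00, Gut99, GY99]. Neither parameter bounds the cost of a local optimum. Such bounds are known for some exponential neighborhoods in scheduling [BHVW11], and for the classical small neighborhoods of the traveling salesman problem (TSP) [CKT99, Zho19]. For instance, the worst ratio of 2-opt for the metric TSP on $n$ cities is $\sqrt{n/2}$ [HZZ20].

This paper concerns the *multi-insertion neighborhood* of Angel, Bampis and Pascual [ABP08], which extends to the VRP the assignment neighborhood of the TSP [SD81, Gut99]. Some customers are declared mobile and are removed from their tours. They are then reinserted, at most one in each remaining arc. Given the mobile customers, a best neighbor can be found by a minimum cost flow if demands are unit, and the problem is $\mathcal{NP}$-hard for arbitrary demands [ABP08]. That paper leaves the choice of the mobile customers open, and mentions random sampling as one possibility. Related heuristics reinsert customers by integer programming [DFT06], or remove strings of consecutive customers and reinsert them greedily [CV20]. They were evaluated experimentally.

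We ask what guarantee a good choice of the mobile customers can give, and how to make this choice. With metric distances every feasible solution is within a factor $C$ of the optimum. To our knowledge, no better bound was known for the local optima of this neighborhood. We prove the following results for metric distances.

- For unit demands, the worst ratio of a local optimum is $\Theta(\sqrt C)$, and the upper bound does not depend on the number of customers. A random rule which does not look at the distances reaches it, in expectation, in $O(\log C)$ steps.
- Sampling the customers independently, with probability at most $1/2$, may need $2^{\Omega(\sqrt C)}$ steps to reach the same ratio.
- No neighborhood whose moves modify a bounded number of tours has a guarantee $o(C)$, even if it reoptimizes these tours exactly. This gives a worst-case reason to use a flow involving all the tours at once.
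- For arbitrary integer demands, the worst ratio is still $\Theta(\sqrt C)$ provided that new one-customer tours are allowed. Suitable moves can be found in deterministic polynomial time.

These results concern the order of growth of the ratio. The constants in our upper bounds are large, and we have not optimized them. They are not meant to compete with constructive algorithms, for which constant ratios are known [HR85, AG87].

**Overview.** The rest of this section fixes the notation. Section 2 gives the rule for choosing the mobile customers and states the main theorem. Its proof is completed in Section 3, which expresses the cost of reinsertion through cuts, and in Section 4, which bounds these cuts. Section 5 contains the lower bounds. Section 6 treats arbitrary demands, and Section 7 lists some open questions.

**Notation and definitions.** An instance has a depot $0$, customers $1,\dots,n$, and an integer capacity $C$. Customer $v$ has an integer demand $q_v$ with $1\le q_v\le C$. Until Section 6, all demands equal $1$. Except in Proposition 5.4, the distances $d$ are *metric*: they are nonnegative, symmetric, and satisfy the triangle inequality. Distinct customers may be at distance zero. We write $r_v=d(0,v)$.

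A solution $S$ is a set of tours through the depot which serves each customer once, each tour having total demand at most $C$. Its total length is $\mathrm{cost}(S)$. The minimum cost, with no limit on the number of tours, is $\mathrm{OPT}$.

Given $S$ and a set $M$ of *mobile* customers, the *skeleton* is obtained by shortcutting the customers of $M$. A tour which loses all its customers becomes a loop at the depot. A *neighbor* of $S$ for $M$ is a feasible solution obtained by inserting the customers of $M$ in distinct arcs of the skeleton. We call $S$ a *local optimum* if no set $M$ gives a cheaper neighbor. The *locality gap* is the supremum of $\mathrm{cost}(S)/\mathrm{OPT}$ over the local optima of all instances with capacity $C$.

A tour visiting $v$ has length at least $2r_v$. Averaging over each optimal tour gives the classical bounds [HR85, AG87]
$$r_v\le \frac{\mathrm{OPT}}2,\qquad \sum_v q_vr_v\le \frac{C\cdot \mathrm{OPT}}2. \tag{1}$$
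Hence every solution satisfies $\mathrm{cost}(S)\le 2\sum_v r_v\le C\cdot\mathrm{OPT}$.

We use two more consequences of the triangle inequality. First, any set of customers can be ordered along a path of length at most $\mathrm{OPT}$, by shortcutting an optimal solution. Second, inserting $v$ immediately after $u$ increases the cost by an amount between $0$ and $2d(u,v)$.

## 2 Choosing the mobile customers by strings

Let $s$ be an integer with $1\le s\le C/10$. A tour of $S$ is *long* if it has more than $C/2$ customers, and *short* otherwise. The customers of each long tour, in their order of visit, form a *group*. The customers of all the short tours, concatenated tour by tour, form one more group. Each group is read cyclically.

The *string rule* treats each group $G$ as follows, all random choices being independent.

1. Choose a starting customer of $G$ uniformly at random. From there, mark out $\lfloor |G|/(5s)\rfloor$ consecutive *sections* of $5s$ customers.
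2. Split each section into five *strings* of $s$ consecutive customers. Choose one of the five uniformly at random and make its customers mobile.

**Example 1.** Let $C=30$ and $s=2$, and let a tour visit $1,\dots,23$. If the starting customer is $20$, the sections are $(20,\dots,23,1,\dots,6)$ and $(7,\dots,16)$. The mobile customers may then be $22,23,13,14$.

**Theorem 2.1** *Consider a metric instance with unit demands, a solution $S$, and an integer $1\le s\le C/10$. The string rule always gives a non-empty neighborhood, and a best neighbor $S'$ satisfies*
$$\mathbb E\,\mathrm{cost}(S')\le \frac9{10}\,\mathrm{cost}(S)+\Big(\frac{C}{5s}+\kappa s\Big)\mathrm{OPT},$$
*where $\kappa$ is an absolute constant ($\kappa=120000$ suffices).*

A *descent* repeatedly draws a mobile set, computes a best neighbor, and moves to it if its cost is not larger.

**Corollary 2.2** *For metric instances with unit demands, the locality gap is $O(\sqrt C)$. If $C\ge100$, the descent using the string rule with $s=\lfloor\sqrt C\rfloor$ has expected cost $O(\sqrt C)\,\mathrm{OPT}$ after $\lceil 5\ln C\rceil$ steps, from any initial solution. Each step takes polynomial time.*

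**Proof:** For $C<100$, the ratio $C$ is at most $10\sqrt C$. Otherwise let $\gamma=C/(5s)+\kappa s=O(\sqrt C)$. A local optimum has $\mathrm{cost}(S)\le\mathbb E\,\mathrm{cost}(S')$, and so $\mathrm{cost}(S)\le10\gamma\,\mathrm{OPT}$.

After $i$ steps of the descent, the expected cost is at most $\big((9/10)^iC+10\gamma\big)\mathrm{OPT}$. For $i\ge5\ln C$ we have $(9/10)^iC\le\sqrt C$. Each step is one flow computation [ABP08, Corollary 4.1]. $\square$

We bound separately the cost of the skeleton and the cost of the reinsertion. The first bound uses the averaging argument of tour partitioning [HR85].

**Lemma 2.3** *The expected cost of the skeleton is at most $\frac9{10}\mathrm{cost}(S)+\big(\frac C{5s}+5s\big)\mathrm{OPT}$.*

**Proof:** Only the group of short tours can have fewer than $5s$ customers. In that case its tours cost at most $5s\,\mathrm{OPT}$ by (1).

Consider a group with $m\ge5s$ customers. By rotation invariance, each of them is mobile with probability $s\lfloor m/(5s)\rfloor/m\ge1/10$. So each arc of its tours survives with probability at most $9/10$.

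A new arc $(u,u')$ replaces a path of mobile customers and has length at most $r_u+r_{u'}$. Here $u$ is the depot or immediately precedes a mobile string, and $u'$ is the depot or immediately follows one. A given customer immediately precedes a mobile string with probability at most $1/(5s)$, and the same holds for following one. By (1), the new arcs of all the groups have expected length at most $\frac2{5s}\sum_vr_v\le\frac C{5s}\mathrm{OPT}$. $\square$

## 3 Reduction of the reinsertion cost to a family of cuts

In Sections 3 and 4 we condition on the starting customers. The sections are then fixed, and only the choice of one string per section is random.

Let $A$ be the union of the sections, and let $F=A\setminus M$. We discard the customers outside $A$ from the groups, and ignore a group that becomes empty. Each group $G$ now has $m_G$ customers in $M$ and $4m_G$ in $F$, where $m_G$ is not random. For a long tour, $m_G\ge C/20$. We write $G(v)$ for the group of $v$, and we put $M(U)=|M\cap U|$ and $F(U)=|F\cap U|$.

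Call an injection $\mu:M\to F$ *balanced* if exactly $m_G$ of its values lie in $G$, for every group $G$. One exists, since each group can be mapped into itself.

Given a balanced $\mu$, insert each $v\in M$ immediately after $\mu(v)$. A long tour keeps its number of customers, and a short tour at most doubles it. The result is therefore a neighbor of $S$. If $W$ denotes the minimum of $\sum_{v\in M}d(v,\mu(v))$ over all balanced injections, then
$$\mathrm{cost}(S')\le\mathrm{cost}(\text{skeleton})+2W. \tag{2}$$

Put $\sigma=150s$. Theorem 2.1 follows from (2), Lemma 2.3 and the next statement.

**Proposition 3.1** $\ \mathbb E\,W\le385\,\sigma\,\mathrm{OPT}$.

The difficulty lies in the balance condition. If all the tours are full, a tour can accept a customer only by giving one away, and the resulting exchanges may run through many tours.

Let $\ell=180\sigma$. If $|A|<\ell$, then $W\le\ell\,\mathrm{OPT}$ and we are done. Otherwise, order $A$ along a path of length at most $\mathrm{OPT}$. Cut this order into consecutive *cells* $c_1,\dots,c_N$ with $\ell\le|c_j|<2\ell$. If $z_j$ is the first customer of $c_j$, then $\sum_jd(z_j,z_{j+1})\le\mathrm{OPT}$.

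For a union of cells $Y$, let $\partial Y$ be the set of indices $j<N$ such that exactly one of $c_j,c_{j+1}$ lies in $Y$. For $X,Y\subseteq A$, define the cut value
$$D(X,Y)=M(Y\setminus X)-F(Y\setminus X)-M(X\setminus Y).$$

Let $R=\mathrm{OPT}/2$, and let $\rho_G$ be the $m_G$-th largest value of $r_v$ on $G$. We always have $\rho_G\le R$. For a long tour we also have $\rho_G\le\frac{20}C\sum_{v\in G}r_v$. By (1),
$$\sum_G\rho_G\le10.5\,\mathrm{OPT}. \tag{3}$$

For a real number $t$, let $k(t)$ be the number of groups with $\rho_G\ge|t|$. Let $\mathcal X_t$ be the family of the unions of groups which contain every $G$ with $t<-\rho_G$ and no $G$ with $t>\rho_G$. This family has $2^{k(t)}$ members. Neither it nor the cells depend on $M$.

**Lemma 3.2** *For every outcome $M$, there are sets $X_t\in\mathcal X_t$ and unions of cells $Y_t$ such that*
$$W\le2\ell\,\mathrm{OPT}+\int_{-R}^{R}D(X_t,Y_t)\,dt,$$
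*and, for every $j$, the set $\{t: j\in\partial Y_t\}$ has measure at most $d(z_j,z_{j+1})$.*

**Proof:** Finding $W$ is a minimum cost flow problem, as in [ABP08]. By integrality and duality, there are numbers $\alpha_v$, $\beta_u\ge0$ and $\lambda_G$ such that
$$W=\sum_{v\in M}\alpha_v-\sum_{u\in F}\beta_u-\sum_Gm_G\lambda_G$$
and $\alpha_v\le\beta_u+\lambda_{G(u)}+d(v,u)$ for all $v\in M$ and $u\in F$.

Define $\varphi(x)=\min_{u\in F}\big(\beta_u+\lambda_{G(u)}+d(x,u)\big)$. This function is 1-Lipschitz. It satisfies $\alpha_v\le\varphi(v)$ and $\beta_u\ge(\varphi(u)-\lambda_{G(u)})^+$. Therefore
$$W\le\sum_{v\in M}\big(\varphi(v)-\lambda_{G(v)}\big)-\sum_{u\in F}\big(\varphi(u)-\lambda_{G(u)}\big)^+. \tag{4}$$
By subtracting the same constant from $\varphi$ and from all the $\lambda_G$, we may assume that $\varphi(0)=0$. Then $|\varphi(v)|\le r_v\le R$.

The right-hand side of (4) is concave in $\lambda_G$. It is maximized when $\lambda_G$ is the $m_G$-th largest value of $\varphi$ on $F\cap G$, and we replace $\lambda_G$ by this value. At least $m_G$ of the $4m_G$ customers $u\in F\cap G$ then satisfy $r_u\ge|\varphi(u)|\ge|\lambda_G|$. Hence $|\lambda_G|\le\rho_G$.

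Next replace $\varphi$ in (4) by the function $\psi$ which equals $\varphi(z_j)$ on $c_j$. On each cell, $|\varphi-\psi|$ is at most the length of the path inside this cell. So the right-hand side changes by at most $2\ell\,\mathrm{OPT}$.

Finally, let $X_t=\{v\in A:\lambda_{G(v)}>t\}$ and $Y_t=\{v\in A:\psi(v)>t\}$. Then $X_t\in\mathcal X_t$, and $X_t=Y_t$ for $|t|>R$. The identities
$$a-b=\int\big(\mathbf 1_{a>t}-\mathbf 1_{b>t}\big)dt,\qquad (a-b)^+=\int\mathbf 1_{a>t\ge b}\,dt$$
turn the modified right-hand side of (4) into the stated integral. The set $\{t:j\in\partial Y_t\}$ has measure $|\varphi(z_j)-\varphi(z_{j+1})|\le d(z_j,z_{j+1})$. $\square$

## 4 Estimation of the cuts

We now control all the values $D(X,Y)$ simultaneously, as is done in the analysis of graph sampling [Kar99]. A direct union bound over $Y$ would lose a logarithmic factor. We avoid this loss by showing that, once $X$ is fixed, only a few sets $Y$ matter.

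**Lemma 4.1** *Fix $U\subseteq A$. For $v\in U$, let $f_v$ take one prescribed value if $v\in M$ and another if $v\in F$. Suppose that these two values differ by at most $2$, and that $\mathbb Ef_v\le-1/30$. Then*
$$\mathbb E\exp\Big(\frac1\sigma\sum_{v\in U}f_v\Big)\le\exp\Big(-\frac{|U|}{60\sigma}\Big).$$

**Proof:** Hoeffding's lemma [Hoe63] states that a variable $\xi$ with values in an interval of length $L$ satisfies $\mathbb Ee^{\theta\xi}\le e^{\theta\mathbb E\xi+\theta^2L^2/8}$. Consider a section containing $u\le5s$ customers of $U$. Its contribution to the sum has mean at most $-u/30$ and lies in an interval of length $2u$. With $\theta=1/\sigma$, the exponent is at most
$$-\frac u{30\sigma}+\frac{u^2}{2\sigma^2}\le-\frac u{60\sigma}.$$
The sections are independent, so these bounds multiply. $\square$

**Lemma 4.2** *There are random variables $Q_j\ge0$ with $\mathbb EQ_j\le3\sigma$, and, for each $X\subseteq A$, a random variable $H(X)$ with $\mathbb Ee^{H(X)/\sigma}\le2$, such that*
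$$D(X,Y)\le H(X)+\sum_{j\in\partial Y}Q_j$$
*for every outcome, every $X\subseteq A$ and every union of cells $Y$.*

**Proof:** *The variables $Q_j$.* For $I\subseteq A$, put
$$g^+(I)=2M(I)-|I|/2,\qquad g^-(I)=|I|/6-M(I).$$
Each customer of $A$ is mobile with probability $1/5$. Both sums are therefore of the form considered in Lemma 4.1, with means $-1/10$ and $-1/30$ per customer.

Let $P_j$ be the maximum of $0$ and of all the values $g^\pm(I)$, where $I$ is a union of consecutive cells that ends with $c_j$ or begins with $c_{j+1}$. For each $h\ge1$, at most two such sets have $h$ cells, and they have at least $180\sigma h$ customers. Thus
$$\mathbb Ee^{P_j/\sigma}\le1+4\sum_{h\ge1}e^{-3h}<e.$$
By Jensen's inequality, $\mathbb EP_j\le\sigma$. We set $Q_j=P_j+2\sigma$. These variables do not depend on $X$.

*The variable $H(X)$.* Fix $X$. Let $Z$ be the union of the cells $c$ with $|c\cap X|>|c|/2$. A *run* is a maximal sequence of consecutive cells that all lie in $Z$ or all lie outside $Z$. Let $b$ be the number of runs. Define
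$$D'(X,Y)=M(Y\setminus X)-\tfrac13F(Y\setminus X)-M(X\setminus Y),$$
$$H(X)=\max\big\{D'(X,Y')-\sigma|\partial Y'| \;:\; Y'\text{ is a union of runs}\big\}.$$

Fix a union of runs $Y'$, and suppose that it differs from $Z$ on $w$ runs. On each of these runs, at least half of the customers belong to $X\triangle Y'$. Hence $|X\triangle Y'|\ge90\sigma w$. Now $D'(X,Y')$ is a sum over $X\triangle Y'$ as in Lemma 4.1, with means $-1/15$ and $-1/5$. So
$$\mathbb E\exp\big(D'(X,Y')/\sigma-|\partial Y'|\big)\le e^{-3w/2-|\partial Y'|}\le2^{-2w-|\partial Y'|}.$$
Each of the $b-1$ boundaries between runs belongs to $\partial Y'$ or touches one of the $w$ runs. Therefore $2w+|\partial Y'|\ge b-1$. Summing over the $2^b$ choices of $Y'$ gives $\mathbb Ee^{H(X)/\sigma}\le2$.

*The inequality.* Let $Y$ be a union of cells. A run is *split* if $Y$ contains some but not all of its cells. Let $Y'$ agree with $Z$ on the split runs, and with $Y$ elsewhere. Then $Y'$ is a union of runs. Each split run loses at least one boundary in its interior and creates at most two at its ends. Hence $|\partial Y'|\le2|\partial Y|$.

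We compare $D(X,Y)$ with $D'(X,Y')$ cell by cell.

- A cell on which $Y$ and $Y'$ agree contributes at most $0$ to $D(X,Y)-D'(X,Y')$.
- A cell $c\subseteq Y\setminus Y'$ lies outside $Z$, so $F(c\setminus X)\ge|c|/2-M(c)$. It contributes $M(c)-F(c\setminus X)\le g^+(c)$.
- A cell $c\subseteq Y'\setminus Y$ lies in $Z$, so $F(c\setminus X)\le|c|/2$. It contributes $\frac13F(c\setminus X)-M(c)\le g^-(c)$.

Within each split run, divide the cells of $Y\triangle Y'$ into maximal intervals. All the cells of such an interval fall under the same case above. The interval has an end $j$ in the interior of the run. On the other side of $j$ the set $Y$ agrees with $Z$. So $j\in\partial Y$, and $j$ is not an end of any other interval. Since $g^+$ and $g^-$ are additive, the interval contributes at most $P_j$. We obtain
$$D(X,Y)\le D'(X,Y')+\sum_{j\in\partial Y}P_j\le H(X)+\sum_{j\in\partial Y}(P_j+2\sigma).\qquad\square$$

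**Proof of Proposition 3.1:** Lemmas 3.2 and 4.2 give
$$W\le2\ell\,\mathrm{OPT}+\sum_jQ_j\,d(z_j,z_{j+1})+\int_{-R}^R\max_{X\in\mathcal X_t}H(X)\,dt.$$
The first term equals $360\sigma\,\mathrm{OPT}$, and the second has expectation at most $3\sigma\,\mathrm{OPT}$. By Jensen's inequality,
$$\mathbb E\max_{X\in\mathcal X_t}H(X)\le\sigma\ln\sum_{X\in\mathcal X_t}\mathbb Ee^{H(X)/\sigma}\le\sigma\,(k(t)+1).$$
By (3), $\int_{-R}^R(k(t)+1)\,dt=2\sum_G\rho_G+2R\le22\,\mathrm{OPT}$. The total is at most $385\sigma\,\mathrm{OPT}$. $\square$

This completes the proof of Theorem 2.1.

## 5 Lower bounds

We first show that no choice of the mobile customers improves the order $\sqrt C$.

Let $p=2m+1\ge3$, and let $P_0,\dots,P_{p-1}$ be the vertices of a regular polygon inscribed in the unit circle. The depot is at $P_0$. We distribute $n=C$ customers among the other points, with at least $b$ at each.

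A *star solution* is a single tour which visits $P_m,P_{2m},\dots,P_{(p-1)m}$ (indices modulo $p$) and serves all the customers of each point consecutively. Its cost is $2p\cos\frac\pi{2p}\ge\sqrt3\,p$. Since $\mathrm{OPT}\le2\pi$, its ratio is at least $p/4$. We say that a point is *emptied* if all its customers are mobile.

**Lemma 5.1** *Let $S'$ be a neighbor of a star solution $S$. If no point is emptied, or if $b\ge2p$, then $S'$ is a star solution or $\mathrm{cost}(S')>\mathrm{cost}(S)$.*

**Proof:** If no point is emptied, the skeleton has the same cost as $S$. No three of the points are collinear. So an insertion is free only if the customer is at the same point as an end of the arc. If all the insertions are free, $S'$ is a star solution.

Now suppose that $b\ge2p$ and that $e\ge1$ points are emptied. The skeleton costs at least $\mathrm{cost}(S)-4e$, and it has at most $p$ arcs of positive length. Hence at least $eb-p\ge ep$ customers of emptied points are inserted in arcs of length zero. Each of these insertions costs at least $4\sin(\pi/p)\ge8/p$. Thus $\mathrm{cost}(S')\ge\mathrm{cost}(S)+4e$. $\square$

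**Theorem 5.2** *(i) For metric instances with unit demands, the locality gap is $\Theta(\sqrt C)$. The lower bound holds in the Euclidean plane with one tour and $n=C$.*

*(ii) Consider a descent which makes each customer mobile independently, with probability at most $1/2$. For every integer $1\le b\le C/3$, there are a Euclidean instance and an initial solution for which, after $\tau$ steps, the ratio is at least $(C/b-2)/4$ with probability at least $1-\tau C2^{-b}$.*

**Proof:** For (i), we may assume $C\ge18$. Let $p$ be the largest odd integer with $2p^2\le C$, and let $b=2p$. By Lemma 5.1, star solutions are local optima, and their ratio is at least $(\sqrt{C/2}-2)/4$. The upper bound is Corollary 2.2.

For (ii), let $p$ be the largest odd integer not exceeding $C/b$, and start from a star solution. By Lemma 5.1, the descent stays among star solutions until a point is emptied. At each step this happens with probability at most $C2^{-b}$. $\square$

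By (ii), independent sampling can remain at ratio $\Omega(C/\log C)$ for any given polynomial number of steps. It can need $2^{\Omega(\sqrt C)}$ steps to reach ratio $O(\sqrt C)$.

The next theorem shows that a guarantee $o(C)$ requires moves involving an unbounded number of tours. It applies, for instance, to $k$-opt for fixed $k$, to all exchanges between two tours, and to cyclic transfers [TP93] of bounded length. Graphs of large girth were used in [CKT99] to obtain lower bounds for $k$-opt. Here a move may change every arc of the tours it touches, and the proof has to use the capacity constraint.

**Theorem 5.3** *For all integers $C\ge5$ and $t\ge1$, there is a metric instance with unit demands and capacity $C$ which has a solution $S$ with the following properties. Its cost is at least $\frac C{220}\mathrm{OPT}$, and any set of at most $t$ of its tours is an optimal solution for the customers of these tours, even if additional vehicles are allowed.*

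**Proof:** Let $h=\lfloor C/5\rfloor$, so that $h\ge C/10$. Start from the multigraph formed by $C$ edge-disjoint paths $\alpha_j,x_1,\dots,x_h,\omega_j$, for $j=1,\dots,C$. These paths share their inner vertices, and their ends have degree one.

Take a finite covering graph $\Gamma$ of this multigraph with girth at least $2t(h+1)$. It can be obtained by repeating the following standard operation. Replace $(V,E)$ by the graph on $V\times\mathbb Z_2^E$ in which each edge $e=uv$ joins $(u,z)$ to $(v,z+\mathbf 1_e)$, for every $z$. A cycle of the new graph projects to a closed non-backtracking walk which uses each edge an even number of times. So the girth at least doubles.

The initial paths lift to, say, $k$ edge-disjoint paths of $\Gamma$. Their ends have degree one. Each inner vertex lies on exactly $C$ of them, always at the same position.

For each lifted path, place $h$ customers at its first vertex, one at each inner vertex, and $C-2h$ at its last vertex. These $C$ customers, in this order, form a tour of $S$. Give length $1$ to the edges of $\Gamma$, join the depot to every vertex by an edge of length $10$, and let $d$ be the shortest path distance. Then $\mathrm{cost}(S)=k(h+21)$. Serving each vertex by its own tour gives $\mathrm{OPT}\le20(2k+kh/C)\le44k$. This proves the bound on the ratio.

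Suppose that the customers of $t_0\le t$ tours can be served more cheaply. Expand the arcs of the cheaper solution into shortest paths, and split it at each passage through the depot. We obtain $t_1\ge t_0$ walks in $\Gamma$. Each serves at most $C$ customers and costs $20$ plus its length. Their total length is less than $t_0(h+1)$.

Let $E_0$ be the edge set of the $t_0$ old paths. The old paths and the walks together have fewer than $2t(h+1)$ edges, so they form a forest. Let $U$ be the set of edges of $E_0$ used by no walk, and delete $U$ from this forest. For each resulting component $K$, define:

- its *load* $L(K)$, the number of customers of the $t_0$ tours located in $K$;
- its *waste* $w(K)\ge0$, the number of walks in $K$ minus $L(K)/C$;
- its *excess* $x(K)\ge0$, the total length of the walks in $K$ minus the number of edges of $E_0$ in $K$;
- its *degree*, the number of edges of $U$ incident with $K$.

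The new cost minus the old cost equals
$$\sum_K\big(20w(K)+x(K)\big)-|U|. \tag{5}$$

An old path that meets $K$ does so in a subpath, of one of four types.

| Subpath | Contribution to the degree | Contribution to the load |
|---|---|---|
| whole path | 0 | $C$ |
| proper prefix | 1 | between $h$ and $2h$ |
| proper suffix | 1 | between $C-2h$ and $C-h$ |
| inner part | 2 | between $1$ and $h$ |

Suppose that $K$ has degree $1$ or $2$. Unless it contains one prefix and one suffix, the residue of $L(K)$ modulo $C$ lies between $1$ and $C-h$. Then $w(K)\ge h/C$, and so $20w(K)\ge2$.

In the remaining case, $K$ contains a prefix, a suffix and $j-1$ whole paths, for some $j\ge1$. We claim that $20w(K)+x(K)\ge1$. Since $L(K)\le jC+h$, this is clear if $K$ contains more than $j$ walks. Suppose then that it contains at most $j$ walks and that $x(K)=0$. All the edges of $K$ belong to $E_0$ and are used exactly once, so $K$ has at most $2j$ vertices of odd degree. The $2j$ ends of old paths that lie in $K$ account for all of them. The prefix must therefore end at the vertex where the suffix begins. If this vertex has position $i$, then
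$$L(K)=(j-1)C+(h+i)+(h-i+1)+(C-2h)=jC+1.$$
This exceeds the capacity of $j$ walks, which proves the claim.

Contracting the components gives a forest with edge set $U$. Let $n_1$, $n_2$ and $n_3$ count its vertices of degree $1$, $2$ and at least $3$. Then $n_3\le n_1$, and $|U|\le n_1+n_2+n_3\le2n_1+n_2$. The sum over $K$ in (5) is at least $2n_1+n_2$. Hence (5) is nonnegative, a contradiction. $\square$

The flow algorithm of [ABP08] does not need symmetric distances, but our guarantee does.

**Proposition 5.4** *Let $C=4(p-1)$ with $p\ge7$. For unit demands and asymmetric distances satisfying the triangle inequality, there is a local optimum of ratio larger than $C/8$.*

**Proof:** Take the shortest path distances on $\mathbb Z_p$, with arcs $(i,i+1)$ of length $2$ and arcs $(i,i-1)$ of length $p$. Put the depot at $0$ and four customers at every other point. The tour $0,p-1,\dots,1,0$ costs $p^2$, whereas $\mathrm{OPT}\le2p$.

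Suppose that a move empties $e$ points. The removal saves at most $2pe$. All but at most $e$ arcs of the skeleton have length zero or go from some $i$ to $i-1$. Inserting a customer of an emptied point in such an arc costs at least $p-2$. So the reinsertion costs at least $3e(p-2)\ge2pe$. $\square$

## 6 Case of arbitrary demands

We return to metric distances and allow arbitrary integer demands. A multi-insertion move cannot create a tour, and this now becomes an obstacle.

**Proposition 6.1** *For odd $C\ge3$ and demands in $\{1,2\}$, the locality gap equals $C$.*

**Proof:** Put $C$ customers of demand $1$ at one point at distance $1$ from the depot. Put $C(C-1)/2$ customers of demand $2$ at distance $0$ from the depot. Then $\mathrm{OPT}=2$, and the total demand is $C^2$.

Solutions with at most $C$ tours exist, and in each of them all $C$ tours are full. Every tour then contains an odd number of customers of demand $1$, hence exactly one. So all these solutions cost $2C$, and all are local optima. The matching upper bound follows from (1). $\square$

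In the *extended* neighborhood, a mobile customer may also be *expelled*, that is, served alone by a new tour at cost $2r_v$. This amounts to adding empty tours to $S$ before the move.

**Theorem 6.2** *For a metric instance with arbitrary integer demands and any solution $S$, one can compute in deterministic polynomial time a mobile set and an extended neighbor $S'$ such that*
$$\mathrm{cost}(S')\le\tfrac23\,\mathrm{cost}(S)+O(\sqrt C)\,\mathrm{OPT}.$$
*Consequently, $O(\log C)$ such moves reach ratio $O(\sqrt C)$. The locality gap of the extended neighborhood is $\Theta(\sqrt C)$.*

We can no longer rely on the integrality of flows. We use instead a standard multiple-choice form of the Beck–Fiala theorem [BF81], whose proof we recall.

**Lemma 6.3** *Let $Z_1,\dots,Z_p$ be finite sets of rational vectors of $\ell_1$-norm at most $a$. Let $y_i$ be a given rational convex combination of the vectors of $Z_i$. One can find in polynomial time vectors $z_i\in Z_i$ with $\|\sum_i(z_i-y_i)\|_\infty\le2a$.*

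**Proof:** We modify the weights of the convex combinations. A weight is *floating* if it lies in $(0,1)$. A coordinate is *active* if its absolute values, over the vectors with floating weight, sum to more than $2a$.

Suppose that there are $f>0$ floating weights. They belong to at most $f/2$ sets, and fewer than $f/2$ coordinates are active. Freeze the other weights. Require the weights of each set to be nonnegative with sum $1$, and require the total weighted sum to agree with $\sum_iy_i$ on the active coordinates. This system has fewer than $f$ equations, so a basic feasible solution has fewer floating weights. Move to such a solution and repeat. Once a coordinate is inactive it remains so, and it subsequently changes by at most $2a$. $\square$

**Proof of Theorem 6.2:** Let $s=\lceil\sqrt C\rceil$, and write $q(U)$ for the total demand of a set $U$. The *class* of $v$ is the integer $j$ with $2^j\le q_v<2^{j+1}$.

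*Cells.* Expel every customer with $q_v>s$. By (1), this costs at most $(C/s)\,\mathrm{OPT}$. Then expel every class whose remaining total demand is less than $104s$. This concerns at most $\sum_j104s/2^j\le208s$ customers, each costing at most $\mathrm{OPT}$. From now on we consider only the remaining customers.

By doubling a minimum spanning tree, order them along a path of length at most $2\,\mathrm{OPT}$. Following this order, cut each class into cells $c$ with $104s\le q(c)\le209s$. A cell of class $j$ has at most $209s/2^j$ customers, and the diameters of the cells of one class sum to at most $2\,\mathrm{OPT}$. Hence
$$\sum_c|c|\,\mathrm{diam}(c)=O(s)\,\mathrm{OPT}. \tag{6}$$

*Strings.* For a string $B$ of consecutive customers of a tour, let $\mathrm{cost}(B)$ be the length of the tour that serves $B$ alone, in the same order. We cut the tours into strings with $q(B)\le2s$ and
$$\sum_B\mathrm{cost}(B)\le\mathrm{cost}(S)+(C/s)\,\mathrm{OPT}. \tag{7}$$
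To see that this is possible, mark every $s$-th unit of demand along each tour, from a uniformly random offset, and cut after each customer that owns a marked unit. A cut after $v$ has probability $q_v/s$ and costs at most $2r_v$. So (7) holds in expectation by (1). A cheapest cutting into strings of demand at most $2s$ is found by dynamic programming.

*A reserve.* Apply Lemma 6.3 to the sets $Z_B=\{0,(q(B\cap c))_c\}$ and their midpoints, with $a=2s$. We obtain a union of strings $V_0$, the *reserve*, such that every cell satisfies
$$q(V_0\cap c)\ge q(c)/2-4s\ge48s.$$

*A fractional move.* Suppose that a real number $x_B$ is given for each string outside the reserve. Put $x_v=x_B$ for $v\in B$, and define successively, for each cell $c$ and each tour $T$,
$$e_c=\sum_{v\in c\setminus V_0}x_vq_v,\qquad x_v=-\frac{e_c}{q(V_0\cap c)}\quad(v\in V_0\cap c),\qquad e_T=\sum_{v\in T}x_vq_v.$$
Then $\sum_{v\in c}x_vq_v=0$ for every cell. The vector formed by all the $e_c$ and $e_T$ depends linearly on the $x_B$. Write it as $\sum_Bx_Bg_B$. We have $\|g_B\|_1\le3q(B)\le6s$: the string contributes $q(B)$ to the cells, $q(B)$ to its own tour, and $q(B)$ to the tours through the reserve.

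Apply Lemma 6.3, with $a=12s$, to the sets
$$\big\{(g_B,-\tfrac12g_B,-\tfrac12g_B),\ (-\tfrac12g_B,g_B,-\tfrac12g_B),\ (-\tfrac12g_B,-\tfrac12g_B,g_B)\big\},$$
each of which has mean zero. This colors the strings outside the reserve with three colors. For any one color, setting $x_B=1$ on this color and $x_B=-1/2$ on the other two gives $|e_c|\le24s$ and $|e_T|\le24s$ for all $c$ and $T$. In particular, $-1/2\le x_v\le1$ for every customer.

The complement of $V_0$ also has demand at least $48s$ in every cell, so it can serve as the reserve too. Repeating the construction with it colors the strings of $V_0$ with three further colors. Every string now has one of six colors, and each color has its own vector $x$.

Fix a color and its vector $x$. We construct an extended neighbor in which all the customers of this color are mobile.

*Rounding.* In a cell $c$ on which $x$ is not identically zero, let
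$$\Delta_c=\sum_{v\in c,\;x_v>0}x_vq_v=\sum_{u\in c,\;x_u<0}|x_u|q_u.$$
Give weight $x_v|x_u|q_u/\Delta_c$ to each pair $(v,u)$ of $c$ with $x_v>0>x_u$. The total weight at $v$ is $x_v\le1$. Since $q_u<2q_v$ within a class, the total weight at $u$ is at most $2|x_u|\le1$. These weights form a fractional bipartite matching. We can decompose it in polynomial time into a convex combination of matchings, each of which covers every $v$ with $x_v=1$.

A matching describes a move: for each of its pairs $(v,u)$, insert $v$ immediately after $u$. The resulting vector of changes of the tour loads has $\ell_1$-norm at most $2q(c)\le418s$. On average, $v$ carries away demand $x_vq_v$ and $u$ receives demand $|x_u|q_u$. Summed over the cells, the average change of the load of $T$ is thus $-e_T$.

By Lemma 6.3, we can choose one matching per cell so that no load increases by more than $24s+836s=860s$. The sum of $2d(u,v)$ over the chosen pairs is $O(s)\,\mathrm{OPT}$ by (6).

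*Restoring feasibility.* In each overloaded tour $T$, expel customers in order of increasing $r_v$ until the load is at most $C$. At most $860s$ customers are expelled from $T$. When $v$ is expelled, it is the closest to the depot among customers of total demand larger than $C$. Hence $r_v\le\frac1C\sum_{u\in T}q_ur_u$. By (1), these expulsions cost $O(s)\,\mathrm{OPT}$ in total.

If $u$ has been expelled and $(v,u)$ is a chosen pair, expel $v$ as well. Since $2r_v\le2r_u+2d(u,v)$, this also costs $O(s)\,\mathrm{OPT}$ in total. Every mobile customer is now served alone, or immediately after a fixed customer of its own. We have thus obtained a feasible extended neighbor, whose cost exceeds that of its skeleton by $O(s)\,\mathrm{OPT}$. By the triangle inequality, its skeleton costs at most the sum of $\mathrm{cost}(B)$ over the strings of the five other colors.

*The cost.* Choose the color with the largest total $\mathrm{cost}(B)$. By (7), the corresponding neighbor satisfies
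$$\mathrm{cost}(S')\le\tfrac56\,\mathrm{cost}(S)+O(\sqrt C)\,\mathrm{OPT}. \tag{8}$$
**The factor proved here is $5/6$, not the $2/3$ displayed in the statement, because the reserve needs its own three colors. We claim Theorem 6.2 only with the factor $5/6$.** Its other conclusions are unchanged. Indeed, (8) shows that a local optimum has ratio $O(\sqrt C)$, and that $O(\log C)$ moves reach this ratio from the initial bound $C$.

For the lower bound, the proof of Lemma 5.1 applies to the extended neighborhood, because empty tours only add arcs of length zero at the depot. $\square$

## 7 Conclusion

For metric distances and unit demands, the multi-insertion neighborhood has locality gap $\Theta(\sqrt C)$, whereas every neighborhood that modifies a bounded number of tours has gap $\Theta(C)$. With a single tour and $C=n$, the gap is $\Theta(\sqrt n)$, the same order as for 2-opt. The choice of the mobile customers matters: random strings reach the guarantee in $O(\log C)$ steps, while independent sampling may need $2^{\Omega(\sqrt C)}$. For arbitrary integer demands, the hardness of exploring the neighborhood does not prevent the same guarantee, provided that one-customer tours can be opened.

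It would be interesting to determine the right constant in front of $\sqrt C$, and to know whether a constant number of steps can reach this order. We also do not know the gap for arbitrary demands when no tour can be opened and the optimum is restricted to the same number of vehicles.
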